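\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Merging Random Two-Layer Networks at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two neural networks can be merged by aligning their neurons and averaging their weights. We determine how close the result can come to the ensemble for random two-layer ReLU networks of width $h$ on $d$ inputs, when a fraction $\Gamma<1/2$ of the neurons of each is redundant. The theorem behind ZipIt!\ bounds the error by $\tO\big(((1-2\Gamma)/h)^{1/(2d+4)}\big)$, and later work using optimal transport reaches $\tO(h^{-1/d})$. We prove that, for every fixed $d\ge3$, the optimal root mean square error is
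\[
(1-2\Gamma)^{3/2}\,h^{-3/(2d-2)}
\]
up to logarithmic factors. Without redundancy, one permutation attains this rate at all inputs and along the whole linear path. The lower bound holds against every network of width $h$, so even retraining cannot do better. The upper bounds rest on two ideas: choosing the matching so that its errors cancel, and absorbing weak neurons into their neighbors.
\end{abstract}

\section{Introduction}

An ensemble of two networks costs twice as much to evaluate as either member. Model merging tries to keep the ensemble's outputs at the cost of one member, by rewriting the networks without changing their functions and then averaging their weights. The basic test case for the theory is a pair of random two-layer ReLU networks of width $h$ on $d$ inputs. We call the difference between the merged network and the ensemble the \emph{barrier}.

\citet{entezari} showed that a permutation makes the barrier $\tO(h^{-1/(2d+4)})$. In their analysis of ZipIt!, \citet{zipit} gained a factor $(1-2\Gamma)^{1/(2d+4)}$ when a fraction $\Gamma$ of the neurons is redundant. \citet{ferbach} raised the exponent of the width to $1/d$, which is the limit for the distance between matched weights. In this paper we find the true dependence on both $h$ and $\Gamma$.

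First, we observe that the barrier can be much smaller than the distance between matched weights. Neurons with similar directions can be matched in many ways, and one of these ways makes their first-order errors cancel. This raises the exponent to $3/(2d-2)$. Accuracy $\varepsilon$ then needs width $\tO(\varepsilon^{-2(d-1)/3})$ in place of $\tO(\varepsilon^{-d})$.

Second, redundancy lets us choose which neurons give up their place. We choose the weakest ones and absorb each into a neuron of nearly the same direction. This raises the exponent of $1-2\Gamma$ from $1/(2d+4)$ to $3/2$, whatever the dimension $d\ge3$.

Finally, we prove that no network of width $h$ improves on either exponent. We describe the constructions in Sec.~\ref{sec:approach}, state the theorems in Sec.~\ref{sec:results}, and discuss their scope in Sec.~\ref{sec:analysis}. The appendices contain complete proofs, which also cover Gaussian weights.

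\section{Related Work}

\paragraph{Merging Differently Initialized Models.}
Practical methods align neurons through their weights or activations \citep{singh,ainsworth}, and \citet{zipit} also merge neurons within a model. The best earlier rate that we know for random networks is that of \citet{ferbach}. For Gaussian weights and $d\ge5$, they show that width $\tO(\varepsilon^{-d})$ makes the loss barrier of two-layer networks $O(\varepsilon)$. They also treat deep networks, which we do not. Their lower bound concerns the distance between matched weight matrices, so it does not conflict with our faster rate for the outputs. \citet{zhan} obtain a loss barrier $O(h^{-1/2})$ in a different model, where every neuron points along one of finitely many teacher directions. \citet{baturin} derives barrier bounds from approximation rates, for paths that need not be linear.

\paragraph{Approximating with Few Neurons.}
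The exponent $3/(2d-2)$ is familiar from the approximation of zonoids by zonotopes \citep{bl,blm,matousek,siegel}, which \citet{bach} connected to ReLU networks. We take from this literature the principle of canceling first moments on small cells and randomizing what remains. Those results select or reweight neurons freely. They do not produce a permutation, which must use every neuron once, with its given weights. Our lower bound uses spherical harmonics, as \citet{blm} do. It also uses test functions that detect a neuron with no close counterpart, an idea that appears in \citet{zhou}.

\paragraph{Random Matchings and Subset Sums.}
Two of our tools are variants of known results. Lemma~\ref{lem:balance} is a weak form of the minimax matching bounds of \citet{leighton} and \citet{shor}, proved by dyadic transport in the spirit of \citet{akt}. Lemma~\ref{lem:subset} is a multidimensional form of the subset sum theorem of \citet{lueker}; see \citet{becchetti} for another. Its proof follows the volume growth argument of Lueker and of \citet{dacunha}. \citet{pensia} applied Lueker's theorem to network pruning.

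\section{Background and Motivation}\label{sec:background}

Let $\sigma(y)=\max(y,0)$. We consider two networks of width $h$ that reduce, after their redundant neurons are removed, to
\begin{equation}\label{eq:model}
f(x)=\frac1{\sqrt h}\sum_{i=1}^{r}a_i\sigma(w_i\cdot x),\qquad
f'(x)=\frac1{\sqrt h}\sum_{j=1}^{r'}a'_j\sigma(w'_j\cdot x),\qquad x\in\Sph,
\end{equation}
with $1\le r,r'\le h$. The \emph{outgoing weights} $a_i,a'_j$ are uniform on $[-1,1]$, the \emph{rows} $w_i,w'_j$ are uniform on $[-1,1]^d$, and all are independent. This is the model of \citet{zipit}, with a factor $\sqrt d$ moved from the input to the rows. As in their proof, it is the retained neurons that are sampled independently. If all $h$ neurons are sampled in this way, then $r=r'=h$.

We use their transformations, which come from the zero-type neurons of \citet{simsek}. A \emph{transformation} $T$ pads the reduced network to width $h$ with \emph{idle} neurons, which have outgoing weight zero and arbitrary rows, and then permutes the neurons. For $r=h$ it is just a permutation. Given $T,T'$, let $f_\alpha$ be the network whose parameters are $\alpha$ times those of the first transformed network plus $1-\alpha$ times those of the second. The barrier is
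\[
B_\alpha=f_\alpha-\alpha f-(1-\alpha)f',\qquad \alpha\in[0,1].
\]
We write $\|\cdot\|_\infty$ for the supremum norm on $\Sph$ and $\|\cdot\|_2$ for the $L^2$ norm under the uniform probability measure. Vector norms are written $|\cdot|$ and $|\cdot|_\infty$.

A neuron placed opposite an idle neuron with the same row contributes nothing to $B_\alpha$. Hence only
\[
n=r+r'-h
\]
pairs of neurons have to share a position, and the barrier can be made zero if $n\le0$. From now on $n\ge1$ and $\nu=n/h$. When $r=r'=(1-\Gamma)h$, we have $\nu=1-2\Gamma$. Theorem~1 of \citet{zipit} states that, for each input $x$, with probability $1-\delta$ there are $T,T'$ with
\begin{equation}\label{eq:old}
|B_\alpha(x)|=\tO\big((h^2/n)^{-1/(2d+4)}\big)=\tO\big(\nu^{1/(d+2)}\,n^{-1/(2d+4)}\big).
\end{equation}

\paragraph{Limits of Matching by Distance.}
The proof of \eqref{eq:old} controls each pair through the distance between its rows. Among $h$ random rows, nearest neighbors are typically about $h^{-1/d}$ apart. Even their directions are about $h^{-1/(d-1)}$ apart. To go further, we make the errors of different pairs offset one another.

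\section{Canceling and Absorbing}\label{sec:approach}

Pairing $z=(a,w)$ with $z'=(a',w')$ contributes to $\sqrt h\,B_\alpha(x)$ the term
\begin{equation}\label{eq:phi}
\phi_{\alpha,x}(z,z')=(\alpha a+\bar\alpha a')\,\sigma\big((\alpha w+\bar\alpha w')\cdot x\big)-\alpha a\,\sigma(w\cdot x)-\bar\alpha a'\sigma(w'\cdot x),
\end{equation}
where $\bar\alpha=1-\alpha$. This term vanishes if $w\cdot x$ and $w'\cdot x$ are both negative. If both are positive, then
\begin{equation}\label{eq:linear}
\phi_{\alpha,x}(z,z')=-\alpha\bar\alpha\,(a-a')(w-w')\cdot x.
\end{equation}

\paragraph{What has to cancel?}
Divide the directions into cells of size $\xi$ and pair neurons cell by cell. Unless the hyperplane $x^\perp$ passes near a cell, \eqref{eq:linear} shows that the error of that cell is governed by one vector, its \emph{moment} $\sum(a-a')(w-w')$. The moment depends on neither $x$ nor $\alpha$. If all moments are negligible, then only a fraction $O(\xi)$ of the cells matters at any input, and each of their pairs has error $O(\xi)$. Random signs then give a barrier of about $\xi^{3/2}$.

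\paragraph{How can a permutation cancel it?}
Exchanging the partners of two pairs shifts the moment by a random vector. Deciding which exchanges to make is a random subset sum problem, and such problems can be solved to exponentially small error. Polylogarithmically many neurons per cell therefore suffice, which allows $\xi\approx h^{-1/(d-1)}$.

\paragraph{Where does redundancy help?}
The $n$ smallest outgoing weights have size about $\nu$. A neuron $(a,w)$ can be absorbed into a neighbor $(a',w')$ with $aa'>0$ by replacing $w'$ with $w'+(a/a')w$. The error is proportional to the small weight $|a|$, and it again vanishes unless $x^\perp$ passes nearby. We gain a factor $\nu$ from the size of these errors and a factor $\sqrt\nu$ from their number.

\section{Results}\label{sec:results}

Let $\delta\in(0,1)$ and put
\[
L=\log(3h/\delta),\qquad s=\frac{3}{2\max(d-1,2)}.
\]
In this section, $C$ and $c$ are positive constants depending only on $d$. No transformation depends on the input $x$. Table~\ref{tab:rates} compares the rates.

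\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Result & Barrier & Inputs\\
\midrule
\citet{entezari} & $h^{-1/(2d+4)}$ & one\\
\citet{zipit} & $\nu^{1/(2d+4)}\,h^{-1/(2d+4)}$ & one\\
\citet{ferbach}, Gaussian, $d\ge5$ & $h^{-1/d}$ & average\\
\midrule
Theorem~\ref{thm:cancel} & $\nu^{3/2-s}\,h^{-3/(2d-2)}$ & all\\
Theorem~\ref{thm:absorb} & $\nu^{3/2}\,h^{-3/(2d-2)}$ & $L^2$; all if $n\ge h^{1/(d-1)}$\\
Theorem~\ref{thm:lower} (lower bound) & $\nu^{3/2}\,h^{-3/(2d-2)}$ & $L^2$\\
\bottomrule
\end{tabular}
\caption{\textbf{Rates} for fixed $d\ge3$ and $r=r'=(1-\Gamma)h$, with $\nu=1-2\Gamma$ and logarithms omitted.}
\label{tab:rates}
\end{table}

\subsection{A Faster Rate in the Width}

\begin{theorem}\label{thm:cancel}
Let $d\ge1$. With probability at least $1-\delta$, there are transformations $T,T'$ such that
\[
\sup_{\alpha\in[0,1]}\|B_\alpha\|_\infty\le CL^9\,\frac{n}{\min(r,r')}\,\nu^{1/2}\,n^{-s}.
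\]
In particular, if $r=r'=h$, one permutation gives $\sup_\alpha\|B_\alpha\|_\infty\le CL^9h^{-s}$.
\end{theorem}

\paragraph{Implications.}
Since $n\le\min(r,r')$, Theorem~\ref{thm:cancel} improves both exponents in \eqref{eq:old}, for every $d$ and with the same transformations. It also holds at all inputs at once. Thus it bounds the loss barrier for every convex $1$-Lipschitz loss and every data distribution on the sphere. The proof is in Appendix~\ref{ap:cancel}.

\subsection{A Faster Rate in the Redundancy}

A \emph{rescaling} replaces a neuron $(a,w)$ by $(a/\lambda,\lambda w)$ with $\lambda>0$. It leaves the function unchanged.

\begin{theorem}\label{thm:absorb}
Let $d\ge3$, and consider the bounds
\begin{equation}\label{eq:sharp}
\|B_\alpha\|_2\le CL^{11}\nu^{3/2}h^{-s},\qquad
\|B_\alpha\|_\infty\le CL^{11}\nu^{3/2}h^{-s}\sqrt{1+h^{1/(d-1)}/n}.
\end{equation}
With probability at least $1-\delta$, the following hold.
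\begin{enumerate}
\item[(a)] For every $\alpha\in[0,1]$ there are transformations $T,T'$, depending on $\alpha$, that satisfy \eqref{eq:sharp}.
\item[(b)] If $\min(r,r')\ge h/4$ and neurons may also be rescaled, one pair $T,T'$ satisfies \eqref{eq:sharp} for all $\alpha\in[0,1]$.
\end{enumerate}
\end{theorem}

\paragraph{Implications.}
Part (a) covers merging at a chosen ratio, such as the ratio $\alpha=1/2$ used by ZipIt!, and needs no new transformations. Part (b) gives linear mode connectivity at the same rate. Its condition always holds when $r=r'$, because then $r>h/2$. The proof is in Appendix~\ref{ap:absorb}.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $d\ge3$. With probability at least $1-\delta$, for every $\alpha\in[0,1]$ and every network $g(x)=\sum_{k=1}^hb_k\sigma(y_k\cdot x)$, with arbitrary $b_k\in\R$ and $y_k\in\R^d$,
\[
\|g-\alpha f-(1-\alpha)f'\|_2\ge c\,\delta\,\min(\alpha,1-\alpha)\,\nu^{3/2}h^{-s}.
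\]
\end{theorem}

\paragraph{Implications.}
For fixed $d\ge3$ and $\delta$, and for all $r,r'$ with $r+r'>h$, Theorems~\ref{thm:absorb} and~\ref{thm:lower} give
\[
\inf_{T,T'}\|B_{1/2}\|_2=\tilde\Theta\left(\Big(\frac{r+r'-h}{h}\Big)^{3/2}h^{-3/(2d-2)}\right)
\]
with probability at least $1-2\delta$. The same holds in the supremum norm when $n\ge h^{1/(d-1)}$. The proof is in Appendix~\ref{ap:lower}.

\section{Analysis}\label{sec:analysis}

\paragraph{Merging versus Retraining.}
Theorem~\ref{thm:lower} applies to a network distilled from the ensemble with unlimited data and computation. When $r=r'=h$, permuting and averaging is within logarithmic factors of the best such network.

\paragraph{The Value of Redundancy.}
A fixed $\Gamma<1/2$ does not change the exponent of $h$. The gain from redundancy is the factor $(1-2\Gamma)^{3/2}$, which describes how the barrier vanishes as $\Gamma$ approaches $1/2$.

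\paragraph{Merging for One Input.}
The order of quantifiers in \eqref{eq:old} allows $T,T'$ to depend on $x$, although its proof does not use this freedom. Under that reading the dimension disappears from the exponent: Theorem~\ref{thm:cancel} holds at the given input with $s=3/4$ (Corollary~\ref{cor:point}). Theorem~\ref{thm:lower} concerns one network that must serve all inputs.

\paragraph{Limitations.}
We have not optimized the logarithms or tracked the dependence of the constants on $d$, and we do not claim sharpness for $d\le2$. If one pair $T,T'$ must serve the whole path and rescaling is forbidden, our upper and lower bounds for $r=r'$ differ by a factor $\nu^{-s}$, besides logarithms. They therefore match for fixed $\Gamma$, but not uniformly as $\Gamma\to1/2$. Like \eqref{eq:old}, our theorems concern random networks, and the lower bound concerns outputs and not a particular loss.

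\section{Conclusion}

For random two-layer ReLU networks in fixed dimension $d\ge3$, the best merge has error $(1-2\Gamma)^{3/2}h^{-3/(2d-2)}$ up to logarithms. Weight averaging attains this rate once the alignment takes account of how errors combine, and no network of the same width improves on it.

\appendix

\section{Background for the Proofs}\label{ap:background}

\subsection{Conventions}

We prove the theorems for a wider class of weights. All weights remain independent. The rows have a common density $p$, and the outgoing weights have a common even density $q$. For some $\kappa\ge1$, both densities satisfy
\begin{equation}\label{eq:A}
\kappa^{-1}\,\mathbf 1\{|y|_\infty\le1\}\ \le\ \text{density at }y\ \le\ \kappa\,e^{-|y|^2/\kappa}.
\end{equation}
Constants may depend on $d$ and $\kappa$, and unnumbered constants may change from line to line. In Appendices~\ref{ap:background}--\ref{ap:absorb} we also assume that both densities are supported in $\{|y|_\infty\le R\}$, where $1\le R\le C\sqrt L$. Uniform weights satisfy these conditions with $R=1$. Unless stated otherwise, $d\ge3$ and $D=d-1$, so that $s=3/(2D)\le3/4$.

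We say that an event holds \emph{with high probability} (w.h.p.) if, for any prescribed constant $\beta$, its probability is at least $1-e^{-\beta L}$ after a suitable choice of the constants. An intersection of $e^{CL}$ such events also holds w.h.p. Since $e^L=3h/\delta$, this permits union bounds over polynomially many events in $h$, with total failure probability below $\delta$. We often use $n+L\le2nL$.

\subsection{Cells}

Let $\xi=2^{-J}$ with $J\ge0$ an integer. Divide each of the $2d$ facets of $[-1,1]^d$ into $\xi^{-D}$ cubes of side $2\xi$, called \emph{cells}. Two cells are \emph{adjacent} if they share a face of dimension $D-1$, so each cell has $2D$ neighbors. A row $w$ \emph{lies in} the cell $Q$ if $w/|w|_\infty\in Q$. Integrating \eqref{eq:A} over the cone spanned by $Q$ gives
\begin{equation}\label{eq:mass}
c\,\xi^D\le\Prob(w\text{ lies in }Q)\le C\xi^D.
\end{equation}

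Let $u_Q$ be the center of $Q$. Every point of $Q$ or of an adjacent cell is within $3\sqrt d\,\xi$ of $u_Q$. Say that $x\in\Sph$ \emph{cuts} $Q$ if $|u_Q\cdot x|\le3\sqrt d\,\xi$. We use three facts.
\begin{enumerate}
\item[(G1)] If $x$ does not cut $Q$, then $w\cdot x$ has the same sign for all rows lying in $Q$ or in an adjacent cell.
\item[(G2)] If $x$ cuts $Q$, then all these rows satisfy $|w\cdot x|\le6\sqrt d\,\xi\,|w|_\infty$.
\item[(G3)] Each $x$ cuts at most $12d^2\xi^{1-D}$ cells.
\end{enumerate}
The first two follow from the triangle inequality. For the third, take $w$ uniform on $[-1,1]^d$. Some coordinate of $x$ has size at least $d^{-1/2}$, so $w\cdot x$ has density at most $\sqrt d/2$. By (G2), $w$ lies in a cut cell with probability at most $6d\xi$. Each cell has probability $\xi^D/(2d)$, which gives (G3).

\subsection{Balancing the Cells}

\begin{lemma}\label{lem:balance}
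Take two independent samples of $n\le h$ rows, and let $m=n\xi^D\ge C_0L^3$ with $C_0$ large enough. W.h.p.\ the rows can be assigned to cells, by a rule that uses only the cells in which they lie, so that:
\begin{enumerate}
\item[(i)] each row of the first sample is assigned to its own or an adjacent cell, and each row of the second to its own cell;
\item[(ii)] each cell receives equally many rows from the two samples, and at most $C_1m$ from each;
\item[(iii)] each cell keeps at least $c_1m/2$ of its own rows from each sample.
\end{enumerate}
Here $c_1,C_1>0$ depend only on $d$ and $\kappa$.
\end{lemma}

\begin{proof}
By \eqref{eq:mass} and Chernoff's bound, w.h.p.\ each cell contains between $c_1m$ and $C_1m$ rows of each sample.

For each cell $Q$ we build a flow $F_Q$ on the adjacency graph that carries a unit mass at $Q$ to the uniform distribution on all cells. Let $Q=Q_0\subset\dots\subset Q_J$ be the dyadic cubes containing $Q$. Thus $Q_j$ has $2^{jD}$ cells and $Q_J$ is a facet. In stage $j<J$, spread the uniform distribution on $Q_j$ over $Q_{j+1}$, one coordinate at a time, along lines of cells. Each line carries mass at most $2^{-j(D-1)}$. In stage $J$, send a fraction $1/(2d)$ of the mass to each facet, by at most two moves between adjacent facets. After unfolding the two facets, such a move is a translation along lines of cells, each carrying mass at most $2^{-J(D-1)}$.

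Fix an oriented edge $e$. Stage $j$ contributes at most $C2^{-j(D-1)}$ to $|F_Q(e)|$, and its contribution is nonzero for at most $C2^{jD}$ cells $Q$. As $D\ge2$ and $J\le CL$, the triangle inequality gives
\[
|F_Q(e)|\le C,\qquad \Big(\sum_QF_Q(e)^2\Big)^{1/2}\le C\sum_{j=0}^J2^{j(1-D/2)}\le CL.
\]

Let $F=\sum_{i\le n}(F_{Q(w_i)}-F_{Q(w'_i)})$, where $Q(w)$ is the cell of $w$. The net outflow of $F$ at a cell is the difference of the two sample counts there. Each $F(e)$ is a sum of independent, centered, bounded variables, with total variance at most $CmL^2$ by \eqref{eq:mass}. By Bernstein's inequality, w.h.p.\ every edge satisfies
\[
\lceil|F(e)|\rceil\le C\big(\sqrt{mL^3}+L\big)\le\frac{c_1m}{4D}.
\]
A flow problem with integer supplies and capacities has an integer solution whenever it has a real one. So there is an integer flow with the same net outflows and the same bound on each edge. Reassign rows of the first sample along this flow, choosing them by index. A cell has to send out at most $2D\cdot c_1m/(4D)=c_1m/2$ rows, so it can take them all from its own.
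\end{proof}

\subsection{Random Subset Sums}

\begin{lemma}\label{lem:subset}
Let $K=[-b,b]^d$ and $0<\eta\le b$. Let $X_1,\dots,X_N$ be independent random vectors whose laws dominate $\gamma$ times Lebesgue measure on $2K$. Except with probability at most $(2b^2/\eta^2)^d\exp(-\gamma\vol(K)N/2)$, every point of $K$ is within $2\eta$ of a subset sum of the $X_j$, in the norm $|\cdot|_\infty$.
\end{lemma}

\begin{proof}
Put $S_0=[-\eta,\eta]^d$ and $S_{j+1}=S_j\cup((S_j+X_{j+1})\cap K)$. Every point of $S_j$ is within $\eta$ of a subset sum. The fractions $v_j=\vol(S_j)/\vol(K)$ satisfy $v_j\le v_{j+1}\le2v_j$.

Condition on $X_1,\dots,X_j$. A point $y\in K\setminus S_j$ enters $S_{j+1}$ if $X_{j+1}\in y-S_j$, and this set is contained in $2K$. So the conditional mean of $v_{j+1}-v_j$ is at least $\gamma\vol(K)v_j(1-v_j)$. For $Z_j=1/v_j-1$ we have $Z_j-Z_{j+1}\ge(v_{j+1}-v_j)/(2v_j^2)$. Therefore $\E Z_{j+1}\le(1-\gamma\vol(K)/2)\,\E Z_j$, and
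\[
\E Z_N\le(b/\eta)^d\exp(-\gamma\vol(K)N/2).
\]
If some point of $K$ is farther than $\eta$ from $S_N$, then $K\setminus S_N$ contains a cube of side $\eta$. In that case $Z_N\ge1-v_N\ge(\eta/2b)^d$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:cancel}}\label{ap:cancel}

\subsection{A Permutation Whose Errors Cancel}

\begin{proposition}\label{prop:perm}
Let $z_1,\dots,z_n,z'_1,\dots,z'_n$ be independent neurons distributed as in Appendix~\ref{ap:background}, with $n\le h$. W.h.p.\ there is a permutation $\pi$ such that
\[
\sup_{\alpha\in[0,1]}\ \sup_{x\in\Sph}\Big|\sum_{i=1}^n\phi_{\alpha,x}(z_i,z'_{\pi(i)})\Big|\le CL^8n^{1/2-s}.
\]
\end{proposition}

\begin{proof}
Let $C_0$ be a large constant. If $n<C_0L^5$, any permutation works, since the sum is at most $CR^2n\le CL^{1+25/4}n^{1/2-s}$. Otherwise choose $\xi=2^{-J}$ so that
\[
C_0L^5\le m=n\xi^D<2^DC_0L^5.
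\]
Condition on the cells in which the rows lie, and suppose that the conclusion of Lemma~\ref{lem:balance} holds. The rows remain independent, each with its law conditioned on its cell. The outgoing weights are unaffected.

Call the neurons assigned to $Q$ the \emph{block} of $Q$. For a perfect matching between its two samples, define the moment
\[
M_Q=\sum_{\text{pairs}}(a-a')(w-w').
\]
In each block choose the matching that minimizes $|M_Q|$, breaking ties by a fixed order on the matchings. Together these choices define $\pi$.

\medskip\noindent\textbf{Step 1: The moments are negligible.}
Fix $Q$. After permuting and reflecting coordinates, $u_Q=(1,\bar u)$. Define the linear map
\[
\Lambda(\rho,\bar w)=\big(\rho,(\bar w-\rho\bar u)/\xi\big),\qquad(\rho,\bar w)\in\R\times\R^D,
\]
and write $\omega=\Lambda w$. We have $\|\Lambda\|\le C/\xi$, $\|\Lambda^{-1}\|\le C$ and $\Lambda u_Q=(1,0)$. Hence $|\omega|\le CR$ for every row in the block.

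Suppose that $w$ lies in $Q$ itself. Since $\det\Lambda=\xi^{-D}$, \eqref{eq:A} and \eqref{eq:mass} show that $\omega$ has conditional density at least $c$ on the pyramid $\{(\rho,\bar\omega):|\bar\omega|_\infty\le\rho\le1\}$. This pyramid contains the cube $[\frac12,1]\times[-\frac14,\frac14]^D$. So the difference of two independent such vectors has density at least $c$ on $[-\frac14,\frac14]^d$.

By Lemma~\ref{lem:balance}(iii), we can select by index $\lfloor c_1m/4\rfloor$ disjoint quadruples $(z_1,z_2,z'_1,z'_2)$ in the block, all of whose rows lie in $Q$. Define a reference matching that pairs $z_1$ with $z'_1$ and $z_2$ with $z'_2$ in each quadruple, and pairs the other neurons in index order. Let $M_Q^0$ be its moment. Given the rows, each coordinate of $\Lambda M_Q^0$ is a sum of at most $C_1m$ independent centered terms of size at most $CR^2$. By Hoeffding's inequality, w.h.p.
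\begin{equation}\label{eq:reference}
|\Lambda M_Q^0|_\infty\le CR^2\sqrt{mL}\le C\sqrt{mL^3}.
\end{equation}

Exchanging the partners in one quadruple adds to $\Lambda M_Q$ the vector
\[
X=(a_1-a_2)(\omega'_1-\omega'_2)+(a'_1-a'_2)(\omega_1-\omega_2).
\]
These vectors are independent across quadruples. With probability at least $c$, we have
\[
1\le a_1-a_2\le2,\qquad|a'_1-a'_2|\le\tfrac12,\qquad|\omega_1-\omega_2|_\infty\le\tfrac14.
\]
Given any such values, the second term of $X$ is a fixed point of $[-\frac18,\frac18]^d$, and the first has density at least $c$ on $[-\frac14,\frac14]^d$. Thus the law of $X$ dominates a constant multiple of Lebesgue measure on $[-\frac18,\frac18]^d$.

Form $N_0\ge cm/L$ disjoint batches of $\lceil CL\rceil$ quadruples. Apply Lemma~\ref{lem:subset} with $b=1/16$ and $\eta=h^{-3}/16$. W.h.p.\ the subset sums of every batch approximate every point of $K$ to within $2\eta$. By \eqref{eq:reference},
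\[
|\Lambda M_Q^0|_\infty/N_0\le C\sqrt{L^5/m}\le1/16
\]
when $C_0$ is large. So we may approximate $-\Lambda M_Q^0/N_0$ in each batch. This target depends on the batch, which is harmless because the lemma covers all targets at once. Making the corresponding exchanges gives a matching with $|M_Q|\le CN_0\eta\le Cmh^{-3}$. The minimizing matching does at least as well. There are $2dn/m$ cells, so w.h.p.\ the moments of $\pi$ satisfy
\begin{equation}\label{eq:moments}
\sum_Q|M_Q|\le Ch^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 2: Cells that are not cut.}
Let $E_Q(\alpha,x)$ be the sum of $\phi_{\alpha,x}$ over the pairs of $\pi$ in the block of $Q$. If $x$ does not cut $Q$, then (G1) and \eqref{eq:linear} show that $E_Q$ is either $0$ or $-\alpha\bar\alpha M_Q\cdot x$. By \eqref{eq:moments}, these cells contribute at most $Ch^{-2}$ in total, for all $\alpha$ and $x$.

\medskip\noindent\textbf{Step 3: Cells that are cut.}
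Fix $(\alpha,x)$ and condition on all rows. We do not condition on the event \eqref{eq:moments}. Each $E_Q$ is a function of the outgoing weights of its own block, so the $E_Q$ are independent. Negating all outgoing weights in a block negates the moment of every matching. It therefore leaves the chosen matching unchanged and negates $E_Q$. Since $q$ is even, $E_Q$ is centered.

If $x$ cuts $Q$, then $|E_Q|\le CmR^2\xi$ by (G2). By (G3) and Hoeffding's inequality, w.h.p.
\[
\Big|\sum_{Q\text{ cut}}E_Q(\alpha,x)\Big|\le CmR^2\xi\sqrt{L\xi^{1-D}}
=CR^2\sqrt L\,m^{1/2+s}\,n^{1/2-s}\le CL^8n^{1/2-s}.
\]
Here we used $\xi^D=m/n$, $m\le CL^5$ and $s\le3/4$.

Finally, take a union bound over an $h^{-3}$-net of $[0,1]\times\Sph$, which has polynomial size. The full sum $\sum_QE_Q$ is $CR^2n$-Lipschitz in $(\alpha,x)$. Passing from the net to all points costs at most $CLh^{-2}$, which is within the claimed bound.
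\end{proof}

\subsection{Choosing the Neurons to Pair}

\begin{proof}[Proof of Theorem~\ref{thm:cancel}]
First let $d\ge3$. We select $n$ neurons from each network and pair them. Every other neuron is placed opposite an idle neuron with the same row. This uses $n+(r-n)+(r'-n)=h$ positions, and $\sqrt h\,B_\alpha(x)$ is the sum of $\phi_{\alpha,x}$ over the pairs.

Put $t=C_2(n+L)/\min(r,r')$ with $C_2$ large. If $t>1$, select the first $n$ neurons of each network and apply Proposition~\ref{prop:perm}. Suppose that $t\le1$. Then $\Prob(|a|\le t)\ge2t/\kappa$, so w.h.p.\ each network has at least $n$ neurons with $|a|\le t$. Condition on which neurons have this property, and select the first $n$ of them in each network. The selected weights are independent, and the rows still have density $p$. The variables $a/t$ have an even density on $[-1,1]$ with values between $1/(2\kappa^2)$ and $\kappa^2/2$. So Proposition~\ref{prop:perm} applies to the neurons $(a/t,w)$, with $2\kappa^2$ in place of $\kappa$.

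Since $\phi_{\alpha,x}$ is linear in $(a,a')$, both cases give
\[
\sup_\alpha\|B_\alpha\|_\infty\le CL^8\,t\,h^{-1/2}n^{1/2-s}\le CL^9\frac n{\min(r,r')}\,\nu^{1/2}n^{-s}.
\]

If $d\le2$, extend each row to $\R^3$ by independent coordinates uniform on $[-1,1]$, and extend each input by zeros. This preserves \eqref{eq:A}, with a larger $\kappa$, and changes no value of $\phi_{\alpha,x}$. The pairing found in dimension $3$ gives the bound with $s=3/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:absorb}}\label{ap:absorb}

\subsection{Absorbing Weak Neurons}

\begin{lemma}\label{lem:absorb}
Let $1/h\le t\le1$, $n_0\ge1$ and $n_0+L\le c_*h$, with $c_*$ small enough. Consider $n_0$ neurons called guests and between $h/8$ and $h$ further neurons called hosts. Suppose that their outgoing weights have fixed nonzero magnitudes, at most $t$ for guests and at most $R$ for hosts. Suppose that all signs and rows are independent, the signs are uniform, and the rows have density $p$.

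W.h.p.\ each guest $i$ can be given its own host $j=j(i)$, with $a_ia_j>0$, so that
\[
H_{\lambda,\mu}(x)=\sum_{\text{guests }i}\Big[a_j\,\sigma\Big(\big(\mu w_j+\lambda\tfrac{a_i}{a_j}w_i\big)\cdot x\Big)-\mu a_j\sigma(w_j\cdot x)-\lambda a_i\sigma(w_i\cdot x)\Big]
\]
satisfies, for all $\lambda,\mu\in[0,1]$,
\[
\|H_{\lambda,\mu}\|_2\le CL^3\,t\,h^{-s}\sqrt{n_0},\qquad
\|H_{\lambda,\mu}\|_\infty\le CL^3\,t\,h^{-s}\sqrt{n_0+h^{1/D}}.
\]
\end{lemma}

\begin{proof}
Choose $\xi=2^{-J}$ with $C_0L\le m=h\xi^D<2^DC_0L$. This is possible if $c_*\le1/C_0$. By \eqref{eq:mass}, the expected number of hosts of a given sign in a cell is at least $2c_2m$, for a constant $c_2>0$. The expected number of guests is at most $c_2m/2$ if $c_*$ is small. So for large $C_0$, w.h.p.\ every cell has at least $c_2m$ hosts of each sign and at most $c_2m$ guests.

Within each cell and each sign, assign guests to hosts in index order. Let $H_Q$ be the contribution of the cell $Q$ to $H_{\lambda,\mu}(x)$. If the assignment runs out of hosts in $Q$, set $H_Q=0$; w.h.p.\ this happens in no cell. Given the rows, the $H_Q$ are independent. Flipping all signs in $Q$ preserves the assignment, or its failure, and negates $H_Q$. Hence the $H_Q$ are centered.

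If $x$ does not cut $Q$, every summand of $H_Q$ vanishes, by (G1) and $a_i/a_j>0$. If $x$ cuts $Q$, each summand has size at most $2|a_i|\,|w_i\cdot x|\le CtR\xi$, since $\sigma$ is $1$-Lipschitz. Let $G(x)$ be the number of guests in cells cut by $x$. On the event that each cell has at most $c_2m\le CL$ guests, which depends only on the rows, the squares of the guest counts of the cut cells sum to at most $CL\,G(x)$. Also, $G(x)$ is binomial with mean at most $Cn_0\xi$, by (G3) and \eqref{eq:mass}. The inequalities of Hoeffding and Chernoff give, w.h.p.,
\begin{equation}\label{eq:pointwise}
|H_{\lambda,\mu}(x)|\le CL^{3/2}\,t\,\xi\sqrt{G(x)},\qquad G(x)\le C(n_0\xi+L).
\end{equation}

Take a union bound over a product of $h^{-4}$-nets for $\lambda$, $\mu$ and $x$. The function $H$ is $CLh$-Lipschitz in these variables, so moving to the nearest net point costs at most $CLh^{-3}\le CLth^{-2}$. Since $\xi\le C(L/h)^{1/D}$ and $D\ge2$, \eqref{eq:pointwise} gives the supremum bound.

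For the $L^2$ bound, let $x^*$ be the net point nearest to $x$. A cell $Q$ is cut by $x^*$ only if $|u_Q\cdot x|\le4\sqrt d\,\xi$, and the set of such $x$ has measure at most $C\xi$. Thus $\int G(x^*)\,dx\le Cn_0\xi$. Squaring the first bound of \eqref{eq:pointwise} at the net points and integrating completes the proof.
\end{proof}

\subsection{Building the Transformations}

\begin{proof}[Proof of Theorem~\ref{thm:absorb}]
Let $c_0$ be a small constant. If $n+L>c_0h$, then $\nu\ge c_0/(2L)$. In this case Theorem~\ref{thm:cancel} proves both parts, since
\[
L^9\nu^{1/2}n^{-s}=L^9\nu^{-1-s}\cdot\nu^{3/2}h^{-s}\le CL^{11}\nu^{3/2}h^{-s}.
\]
So assume that $n+L\le c_0h$. Put $t=C_3(n+L)/h$, where $C_3$ is large and $c_0$ is chosen after $C_3$. Then $1/h\le t\le1$ and $t\le CL\nu$.

\medskip\noindent\textbf{Part (a).}
The barrier vanishes at $\alpha\in\{0,1\}$, so let $0<\alpha<1$. By exchanging the networks and replacing $\alpha$ by $\bar\alpha$ if needed, assume that $r\ge r'$. Then $r>h/2$.

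Pair the first $n$ neurons of $f$ with the first $n$ neurons of $f'$. By \eqref{eq:phi}, their total contribution to $\sqrt h\,B_\alpha$ has the form
\begin{equation}\label{eq:pairerror}
\sum_{l=1}^{3n}e_l\,\sigma(y_l\cdot x).
\end{equation}
Place each remaining neuron of $f'$ opposite an idle neuron with the same row. Place each remaining neuron $(a_i,w_i)$ of $f$ opposite an idle neuron with row $(\hat w_i-\alpha w_i)/\bar\alpha$. This position contributes $\alpha a_i\sigma(\hat w_i\cdot x)$ to $\sqrt h\,f_\alpha$, and we are free to choose $\hat w_i\in\R^d$.

Let $n_0=\lceil C_4(n+L)\rceil$, with $C_4$ so large that $n_0$ uniform signs include at least $3n$ of each kind w.h.p. If $C_3$ is large compared with $C_4$, then w.h.p.\ at least $n_0$ of the $r-n\ge h/4$ unpaired neurons of $f$ have $|a_i|\le t$. Take the first $n_0$ of these as guests, and the other unpaired neurons of $f$ as hosts. This choice uses only the magnitudes of the outgoing weights. After conditioning on these, Lemma~\ref{lem:absorb} applies if $c_0$ is small.

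For each guest $i$, with host $j$, set $\hat w_j=w_j+(a_i/a_j)w_i$. For unused hosts, set $\hat w_j=w_j$. We use the guests' own positions to cancel \eqref{eq:pairerror}. Give each term with $e_l\ne0$ its own guest $i$ with $a_ie_l<0$, and set $\hat w_i=|e_l|\,y_l/(\alpha|a_i|)$. Set $\hat w_i=0$ for the other guests. The guests' positions now contribute exactly the negative of \eqref{eq:pairerror} to $\sqrt h\,f_\alpha$, so
\[
\sqrt h\,B_\alpha=\alpha H_{1,1}.
\]
Lemma~\ref{lem:absorb}, with $t\le CL\nu$ and $n_0\le CLn$, gives \eqref{eq:sharp}. None of the events used depends on $\alpha$.

\medskip\noindent\textbf{Part (b).}
W.h.p.\ $f$ has at least $n$ neurons with $|a_i|\le t$. Take the first $n$ as guests, and take all neurons of $f'$ as hosts. Condition on the magnitudes and apply Lemma~\ref{lem:absorb} with $n_0=n$. Rescale each guest $(a_i,w_i)$, with host $(a'_j,w'_j)$, to $(a'_j,(a_i/a'_j)w_i)$. This is allowed because $a_i/a'_j>0$. Pair the rescaled guest with its host, and place all other neurons opposite idle neurons with the same rows. Then $\sqrt h\,B_\alpha=H_{\alpha,\bar\alpha}$ for every $\alpha$, which gives \eqref{eq:sharp}.
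\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

\subsection{Isolated Neurons Cannot Be Canceled}

We use a classical consequence of the Funk--Hecke formula (\citealp[Sec.~3.4]{groemer}; \citealp[App.~D]{bach}). For each even $\ell\ge0$ there is a number $\lambda_\ell$ such that every spherical harmonic $Y$ of degree $\ell$ on $\Sph$ satisfies
\begin{equation}\label{eq:funk}
\int\sigma(u\cdot x)Y(x)\,dx=\lambda_\ell Y(u),\qquad\text{and}\qquad|\lambda_\ell|\ge c\,(1+\ell)^{-(D+3)/2}.
\end{equation}
For unit vectors, put $\dist(u,u')=\min(|u-u'|,|u+u'|)$.

\begin{lemma}\label{lem:isolated}
Let $F(x)=\sum_k\gamma_k\sigma(u_k\cdot x)$ be a finite sum with $u_k\in\Sph$. Let $I$ be a set of indices, with radii $0<\rho_i\le1/2$ for $i\in I$. Suppose that the sets $U_i=\{u:\dist(u,u_i)<\rho_i\}$ are disjoint, and that $U_i$ contains no $u_k$ with $k\ne i$. Then
\[
\|F\|_2^2\ge c\sum_{i\in I}\gamma_i^2\rho_i^3,
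\]
where $c$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $S=\sum_{i\in I}\gamma_i^2\rho_i^3$. Fix a smooth radial function $\chi$ on $\R^d$ with $\chi(0)=1$ and compact support in the open unit ball. On the sphere, define
\[
\psi_i(u)=\chi\Big(\frac{u-u_i}{\rho_i}\Big)+\chi\Big(\frac{u+u_i}{\rho_i}\Big),\qquad\psi=\sum_{i\in I}\gamma_i\rho_i^3\,\psi_i.
\]
Each $\psi_i$ is smooth, even and supported in $U_i$, with $\psi_i(u_i)=1$. If $\Delta$ denotes the spherical Laplacian, then
\begin{equation}\label{eq:bump}
\|\psi_i\|_2^2\le C\rho_i^D,\qquad\|(1-\Delta)^d\psi_i\|_2^2\le C\rho_i^{D-4d}.
\end{equation}

Let $\psi^{(\ell)}$ be the component of $\psi$ of degree $\ell$, and put $\varphi=\sum_{\ell\text{ even}}\psi^{(\ell)}/\lambda_\ell$. This series converges in $L^2$ because $\psi$ is smooth. By \eqref{eq:funk}, $\int\sigma(u\cdot x)\varphi(x)\,dx=\psi(u)$ for all $u$. Therefore
\begin{equation}\label{eq:test}
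\int F\varphi=\sum_k\gamma_k\psi(u_k)=S.
\end{equation}

It remains to bound $\|\varphi\|_2$. For $j\ge0$, let $P_j$ project onto the degrees with $2^j\le\ell+1<2^{j+1}$. On these degrees, $1-\Delta$ has eigenvalues $1+\ell(\ell+d-2)\ge4^j/2$. Split the sum defining $\psi$ according to whether $\rho_i<2^{-j}$. Use the first bound of \eqref{eq:bump} on the part with small radii, and the second on the other part. The supports are disjoint and $1-\Delta$ does not enlarge them, so
\[
\|P_j\psi\|_2^2\le C\sum_{i\in I}\gamma_i^2\rho_i^{D+6}\min\big(1,(2^j\rho_i)^{-4d}\big).
\]
Since $4d>D+3$, we have $\sum_j2^{j(D+3)}\min(1,(2^j\rho_i)^{-4d})\le C\rho_i^{-D-3}$. By \eqref{eq:funk},
\[
\|\varphi\|_2^2\le C\sum_j2^{j(D+3)}\|P_j\psi\|_2^2\le CS.
\]
Together with \eqref{eq:test} and the Cauchy--Schwarz inequality, this gives $S\le\|F\|_2\sqrt{CS}$.
\end{proof}

\subsection{A Network of Width $h$ Misses $n$ Neurons}

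\begin{proof}[Proof of Theorem~\ref{thm:lower}]
List the neurons of both networks together as $(a_i,w_i)$, for $i\le h+n$. Put
\[
u_i=\frac{w_i}{|w_i|},\qquad\rho_i=\frac14\min_{k\ne i}\dist(u_i,u_k),\qquad\theta_i=h^{1/D}\rho_i,\qquad V_i=|a_i|\,|w_i|\,\theta_i^{3/2}.
\]
Almost surely $0<\rho_i\le1/2$, and the corresponding sets $U_i$ are disjoint.

We first show that few of the $V_i$ are small. By \eqref{eq:A}, the directions $u_k$ have a bounded density on the sphere. A union bound over at most $2h$ neurons gives $\Prob(\theta_i\le\theta\mid w_i)\le C\theta^D$ for all $\theta>0$. Since $D>3/2$, it follows that $\E[\theta_i^{-3/2}\mid w_i]\le C$. Also $\E|w_i|^{-1}\le C$. The weight $a_i$ is independent of the rows and has density at most $\kappa$, so
\[
\Prob(V_i\le\tau)\le2\kappa\tau\,\E\big[|w_i|^{-1}\theta_i^{-3/2}\big]\le C\tau.
\]
Take $\tau=c\,\delta\nu$ with $c$ small. By Markov's inequality, with probability at least $1-\delta$, at most $n/2$ indices have $V_i\le\tau$. Assume that this event holds. It involves neither $g$ nor $\alpha$.

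Now take any $g$ of width $h$. Discard its zero rows and normalize the others. Each of its directions belongs to at most one of the $h+n$ sets $U_i$, so at least $n$ of these sets contain no direction of $g$. Among their indices, a set $I$ of at least $n/2$ satisfies $V_i>\tau$.

Apply Lemma~\ref{lem:isolated} to $F=\alpha f+\bar\alpha f'-g$. For $i\in I$, we have $|\gamma_i|\ge\min(\alpha,\bar\alpha)|a_i||w_i|/\sqrt h$. Hence
\[
\|F\|_2^2\ge c\min(\alpha,\bar\alpha)^2\,h^{-1-3/D}\sum_{i\in I}V_i^2\ge c\min(\alpha,\bar\alpha)^2\,\delta^2\nu^3h^{-2s}.\qedhere
\]
\end{proof}

\section{Beyond Uniform Weights}\label{ap:extension}

\begin{theorem}\label{thm:general}
Theorems~\ref{thm:cancel}--\ref{thm:lower} hold, with constants depending on $d$ and $\kappa$, whenever $p$ and $q$ satisfy \eqref{eq:A} and $q$ is even. In particular, they hold for standard Gaussian weights.
\end{theorem}

\begin{proof}
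Appendix~\ref{ap:lower} uses only \eqref{eq:A}. For the upper bounds, take $R=C\sqrt L$ with $C$ large. By \eqref{eq:A}, with probability at least $1-\delta/2$, every outgoing weight and every coordinate of every row is at most $R$ in absolute value. Conditioning on this event preserves independence and evenness. The conditional densities satisfy \eqref{eq:A} with $2\kappa$ in place of $\kappa$. Appendices~\ref{ap:cancel} and~\ref{ap:absorb} now apply, with failure probability $\delta/2$.
\end{proof}

\begin{corollary}\label{cor:point}
Let $d\ge1$ and fix $x\in\Sph$. Under the assumptions of Theorem~\ref{thm:general}, with probability at least $1-\delta$ there are $T,T'$, depending on $x$, such that
\[
\sup_{\alpha\in[0,1]}|B_\alpha(x)|\le CL^9\frac n{\min(r,r')}\,\nu^{1/2}\,n^{-3/4}.
\]
\end{corollary}

\begin{proof}
Integrate \eqref{eq:A} over hyperplanes orthogonal to $x$, using for the lower bound that the cube contains the unit ball. This shows that the density of $2w\cdot x$ satisfies \eqref{eq:A} on $\R$, with a constant depending on $d$ and $\kappa$. Apply Theorem~\ref{thm:cancel}, as extended by Theorem~\ref{thm:general}, in dimension one to the neurons $(a,2w\cdot x)$. Its transformations are determined by a pairing, with each idle neuron copying the opposite row. Use the same pairing for the original networks. The resulting $B_\alpha(x)$ is half the one-dimensional barrier at the input $1$.
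\end{proof}

\end{document}
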